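# Efficient Estimation of Average Treatment Effects with Unmeasured Confounders When the First Stage May Vanish: Sharp Conditions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2022) constructed an efficient estimator of the average treatment effect identified by a binary instrument. With $r$ covariates, their conditions call for smoothness above $5r/2$ and a weighted fourth inverse moment of the first stage. This paper determines how much smoothness and instrument strength are needed. Suppose that the first stage and the instrument propensity have smoothness $\beta$, that the other unknown functions have smoothness $\alpha\le\beta$, and that the first stage has a bounded inverse moment of order $\kappa$. The first stage may approach zero and change sign, and the covariate distribution is arbitrary. We construct an estimator that attains the efficiency bound whenever

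$$\alpha+\beta>r/2,\qquad (\kappa-2)\beta+2\alpha>r,\qquad (\kappa-2)\beta>r/2 .$$

If any of these inequalities is strictly reversed, no estimator is uniformly root-$N$ consistent. We also find the minimax exponent whenever $\beta\ge r/4$ or $\kappa\ge4$, and we give a consistent variance estimator.

*Keywords:* Average treatment effect; Minimax rate; Semiparametric efficiency; Unmeasured confounders; Weak instruments.

## 1 Introduction

When some confounders are unobserved, an instrument is often the only source of information about a treatment effect. Wang and Tchetgen Tchetgen (2018) showed that, under a no-interaction condition, the average treatment effect (ATE) is the mean of the covariate-specific Wald ratio. They derived its efficiency bound and attained it under parametric working models. Ai, Huang and Zhang (2022, Theorem 2) attained the bound nonparametrically by calibration weighting. Levis, Kennedy and Keele (2024) and Chen, Zhang and Cui (2025) studied debiased estimators for instrumental variable problems. These estimators need products of nuisance errors to be $o_p(N^{-1/2})$, which under a common Hölder exponent means smoothness above $r/2$.

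Higher-order methods need less. For doubly robust functionals, average smoothness above $r/4$ suffices, and this threshold cannot be lowered (Robins et al. (2008, 2009), Liu et al. (2017)). Zhang, Liu and Zhang (2026) extended higher-order estimation to general treatment models, and Chernozhukov and Shi (2026) extended it to smooth nonlinear functionals of regressions. The Wald ratio, however, is singular where the first stage vanishes. Han, Lane and Sokullu (2026) derived minimax rates for a structural function when the instrument weakens with the sample size. We know of no sharp result for the ATE when instrument strength varies with the covariates and can be arbitrarily small.

This paper provides one. Under a fourth inverse moment, we lower the smoothness requirement of Ai, Huang and Zhang from $5r/2$ to $r/4$. Under weaker moment conditions, two further thresholds appear, and we prove both sides of each. In particular, a second inverse moment makes the efficiency bound finite, but does not permit uniform root-$N$ estimation at any finite smoothness.

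Several ingredients come from earlier work. Fitting different nuisance functions on different samples is due to Newey and Robins (2018). Removing the bias of an inverse by a series with independent factors is familiar from higher-order influence functions. We use a split-sample instrument (Angrist and Krueger (1995)). Our third threshold is a nonparametric counterpart of the $\sqrt K$ boundary for $K$ weak instruments (Chao and Swanson (2005), Mikusheva and Sun (2022)). Słoczyński (2020) discussed that boundary for instruments interacted with covariates. Our trimming step combines maximal-determinant bases (Awerbuch and Kleinberg (2008)) with a volume argument from outlier removal (Dunagan and Vempala (2004)). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny (1999)).

Section 2 sets out the model. Section 3 constructs the estimator and states the upper and lower bounds. Section 4 treats variance estimation, and Section 5 concludes. The Appendix contains all proofs.

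## 2 Basic Framework

We observe $N$ independent copies of $(D,Z,X,Y)$. The treatment $D$ and the instrument $Z$ are binary, $X\in[0,1]^r$, and $Y=Y(D)$. Define

$$\pi(X)=\mathbb E[Z|X],\qquad p_z^D(X)=\mathbb E[D|Z=z,X],\qquad p_z^Y(X)=\mathbb E[Y|Z=z,X],$$

and put $\delta^D=p_1^D-p_0^D$, $\delta^Y=p_1^Y-p_0^Y$ and $\delta=\delta^Y/\delta^D$. We call $\delta^D$ the first stage.

Let $U$ be the unmeasured confounder. Suppose that $(Y(0),Y(1))\perp(D,Z)\,|\,(X,U)$, that $Z\perp U\,|\,X$, and that $\delta^D(X)\neq0$ almost surely. Suppose also that $U$ does not modify the additive effect of $Z$ on $D$, or does not modify that of $D$ on $Y$. Wang and Tchetgen Tchetgen (2018) proved that the ATE then equals

$$\tau=\mathbb E[\delta(X)].$$

Write $\mu^D=\mathbb E[D|X]$, $\mu^Y=\mathbb E[Y|X]$ and $c=\pi(1-\pi)\delta^D$. Then $\mathrm{Cov}(Z,D|X)=c$ and $\mathrm{Cov}(Z,Y|X)=c\delta$. Since $\mu^Y-\delta\mu^D=p_0^Y-\delta p_0^D$, their efficient influence function can be written as

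$$\varphi_{eff}=\frac{Z-\pi}{c}\{Y-\mu^Y-\delta(D-\mu^D)\}+\delta-\tau .\tag{2.1}$$

The efficiency bound is $V_{eff}=\mathbb E[\varphi_{eff}^2]$.

## 3 Point Estimation

We substitute low-bias estimates into (2.1). Two difficulties must be addressed. Local polynomial fits can be unstable under an arbitrary covariate distribution. Also, $\delta$ must be estimated in regions where even the sign of $c$ cannot be learned pointwise.

Set

$$\ell=\lceil\log N\rceil,\quad n=N/\ell^7,\quad k=2^{\lceil\sqrt\ell\rceil},\quad \epsilon_N=e^{-\ell^2},\quad \nu_0=\ell^3/n .$$

Thus $k=N^{o(1)}$, while $k$ eventually exceeds every power of $\ell$.

Reserve $\lceil N/\ell\rceil$ observations for training. A *sample* is a Poisson($n$) number of previously unused training observations. Every step and every replicate below uses fresh samples, which are shared by all cells and levels processed at that step. In total $O(\ell^5)$ samples are used. If the reserve runs out, set $\hat\tau=0$.

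Let $\phi(X)\in\mathbb R^J$ list the monomials of degree less than $\beta$. To avoid degeneracy, attach to each observation

$$X'=(1-\epsilon_N)X+\epsilon_N\upsilon,\qquad \Phi=\phi(X)/2+\epsilon_N\upsilon',$$

where $\upsilon$ and $\upsilon'$ are independent and uniform on $[0,1]^r$ and $[-1,1]^J$. From now on $x$ denotes a value of $(X,X',\Phi)$, and $P(E)$ is the probability of a set $E$ of such values.

A *cell of side $h$* is the event that $X'$ lies in a given dyadic cube of side $h$. Sides range from $1$ down to $h_0$, the largest dyadic number not exceeding $\epsilon_N/N$. A cell of side $h_0$ has probability at most $1/N$. A *level* is a number $t\in\{1,1/2,1/4,\dots\}\cap[1/N,1]$.

### 3.1 Estimation of the regression functions

The following *trimming procedure* takes a subset $E_0$ of a cell and a rule that accepts or rejects sets. Start from $u_0=\Phi$. At step $j=0,1,\dots$, proceed as follows.

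1. Cut $[-1,1]^J$ into boxes of side $1/(8J\cdot J!)$. Submit each *piece* $E_j\cap\{u_j\in\text{box}\}$ to the rule. Let $E_{j+1}$ be the union of the accepted pieces.
2. Among matrices whose columns lie in the closures of accepted boxes, choose $\Gamma_j$ to maximize $|\det\Gamma_j|$. Put $u_{j+1}=\Gamma_j^{-1}u_j$.
3. If $|\det\Gamma_j|>1/2$, stop. Return the *survivors* $E_{j+1}$, the coordinates $u=u_{j+1}$, and the *anchors* $T_1,\dots,T_J$. Here $T_i$ is an accepted piece whose closed box contains column $i$ of $\Gamma_j$.

There are no survivors if some step accepts no piece, or if the procedure has not stopped after $4J\ell^2$ steps.

The *mass rule* with threshold $\nu$ accepts a set if a fresh sample has at least $2n\nu$ points in it. Let $S(h,\nu_0)$ be the set of survivors when all cells of side $h$ are trimmed with threshold $\nu_0$. For $\nu=2\nu_0,4\nu_0,\dots$, obtain $S(h,\nu)$ by trimming each cell's part of $S(h,\nu/2)$ with threshold $\nu$. Put $S(h,\nu)=\emptyset$ if $\nu>1$.

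For a response $W$ with regression function $m$, define on $S(h,\nu)$

$$\hat m_{h,\nu}(x)=u(x)^\top\hat\Sigma^{-1}\bar W .\tag{3.1}$$

Row $i$ of $\hat\Sigma$ and entry $i$ of $\bar W$ are the averages of $u^\top$ and $W$ over a fresh sample's points in $T_i$. The estimate is zero if some anchor has no sample point.

Let $R_\nu(x)$ be the smallest $h$ with $x\in S(h,\nu)$, and put $\hat m_\nu(x)=\hat m_{R_\nu(x),\nu}(x)$. If no such $h$ exists, put $R_\nu(x)=2$ and $\hat m_\nu(x)=0$.

A *batch* consists of three samples. The first gives $\hat\pi_{\nu_0}$, and the second gives $\hat\mu^D_{\nu_0}$ and $\hat\mu^Y_{\nu_0}$. On the third we compute

$$A=(Z-\hat\pi_{\nu_0})(D-\hat\mu^D_{\nu_0}),\qquad B=(Z-\hat\pi_{\nu_0})(Y-\hat\mu^Y_{\nu_0}).$$

Write $\mathbb P_n$ for $n^{-1}$ times the sum over the third sample. Taking $W=A$ in (3.1) defines $\hat c_{h,\nu}$ and $\hat c_\nu$.

### 3.2 Estimation of $\delta(X)$

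On $S(h,\nu_0)$, define the generated instrument $\psi_h(x)=\hat c_{h,\nu}(x)$, using the largest $\nu$ with $x\in S(h,\nu)$.

Let $T$ be a subset of a cell of side $H$, and let $t$ be a level. Take the largest dyadic $h\le\min\{H,(t/\ell)^{1/\beta}\}$, and put

$$K=(H/h)^r,\qquad T'=T\cap S(h,\nu_0),\qquad \zeta=k\sqrt K/N .$$

Let $\tilde G$ and $\tilde p$ be the medians of $\ell^3$ independent copies of $\mathbb P_n[1_{T'}\psi_hA]$ and $\mathbb P_n[1_{T'}]$. The instrument $\psi_h$ and the sum $\mathbb P_n$ always use different batches. The *strength rule* accepts $T$ if

$$\tilde G\ge t^2\tilde p/8+\zeta\tag{3.2}$$

at some level $t$. The largest such level is attached to $T$.

Trim every cell with the strength rule. In a cell with survivors, anchor $T_i$ carries the quantities $h_i,T_i',\tilde G_i$ from its level. Starting at $\vartheta^{(0)}=0$, perform $\ell^3$ updates

$$\vartheta_i^{(j+1)}=\vartheta_i^{(j)}+\tilde G_i^{-1}\,\mathbb P_n\big[1_{T_i'}\psi_{h_i}(B-Au^\top\vartheta^{(j)})\big],\qquad i=1,\dots,J.\tag{3.3}$$

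Let $H(x)$ be the side of the smallest cell in which $x$ survives, and let $\hat\delta(x)=u(x)^\top\vartheta^{(\ell^3)}$ in that cell. If $x$ never survives, put $H(x)=2$ and $\hat\delta(x)=0$.

### 3.3 Estimation of $1/c(X)$ and $\tau$

For each level, put $\nu(t)=k\nu_0/t^2$ and $L_t=R_{\nu(t)}$. Form $\tilde c_t$ from $\ell^3$ copies of $\hat c_{\nu(t)}$ by taking coordinatewise medians of the coefficients in (3.1). Let $t(x)$ be the largest level, if any, such that

$$L_t(x)^\beta\le t/\ell\qquad\text{and}\qquad|\tilde c_t(x)|\ge t/2 .\tag{3.4}$$

Submit each set $\{x:t(x)=t\}$ to the mass rule with threshold $\nu(t)$. Points in accepted sets are *active*. At an active point, start from $w^{(0)}=0$ and perform $\ell^3$ updates

$$w^{(j+1)}=w^{(j)}+\{1-\hat c_{\nu(t)}(x)w^{(j)}\}/\tilde c_t(x),\qquad t=t(x).\tag{3.5}$$

Call the result $\hat w(x)$. Put $\hat w(x)=0$ at all other points.

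Finally, compute $\hat\pi$ from one further sample and $(\hat\mu^D,\hat\mu^Y)$ from another, both with threshold $\nu(1)$. Define

$$\hat\varphi=\hat\delta+\hat w\,(Z-\hat\pi)\{Y-\hat\mu^Y-\hat\delta(D-\hat\mu^D)\}.$$

The estimator $\hat\tau$ is the average of $\hat\varphi$ over the $N_1=N-\lceil N/\ell\rceil$ unreserved observations, truncated to $[-\ell,\ell]$.

### 3.4 Large Sample Properties

Let $\mathcal H^s(M)$ be the class of functions on $[0,1]^r$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $M$. Fix $0<\alpha\le\beta$ and $\kappa>0$.

**Assumption 1.** $M^{-1}\le\pi(X)\le1-M^{-1}$ and $\mathbb E[Y^2|X]\le M$.

**Assumption 2.** The functions $\pi,\delta^D$ have versions in $\mathcal H^\beta(M)$, and $\delta,p_0^Y,p_0^D$ have versions in $\mathcal H^\alpha(M)$.

**Assumption 3.** $\mathbb E|\delta^D(X)|^{-\kappa}\le M$.

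Assumption 1 gives instrument overlap and bounded conditional variance. Assumption 2 concerns the five functions that Wang and Tchetgen Tchetgen parameterized. Assumption 3 limits how often the instrument is weak. Nothing further is assumed about the sign of $\delta^D$ or the law of $X$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Define

$$\rho_1=\frac{\alpha+\beta}{r},\quad \rho_2=\frac{\kappa\beta+\alpha}{(\kappa+2)\beta+r},\quad \rho_3=\frac{\kappa\beta}{(\kappa+2)\beta+r/2},\quad \rho=\min(\rho_1,\rho_2,\rho_3).$$

The three inequalities in the abstract say exactly that $\rho>1/2$. The upper bound also involves $\rho_4=\kappa\beta/(\kappa\beta+r)$.

**Theorem 1.** *The estimator $\hat\tau$, which does not depend on $\alpha$, $\kappa$ or $M$, has the following properties.*

1. $\sup_{\mathcal P}\mathbb E|\hat\tau-\tau|\le N^{-\min(1/2,\rho,\rho_4)+o(1)}$.
2. *If $\rho>1/2$, then uniformly over $\mathcal P$,*
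$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_{eff}(D_i,Z_i,X_i,Y_i)+o_p(1).$$
*In particular, $\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V_{eff})$ under every law in $\mathcal P$.*

**Theorem 2.** *Let $M$ be sufficiently large, depending on $(r,\alpha,\beta,\kappa)$. For every $\eta>0$ and all large $N$,*

$$\inf_{\tilde\tau}\sup_{\mathcal P}\Pr\big(|\tilde\tau-\tau|\ge N^{-\min(1/2,\rho)-\eta}\big)\ge1/4 ,$$

*where the infimum includes randomized estimators. This remains true if $Y$ is binary, $\pi=p_0^Y=p_0^D=1/2$, and the causal assumptions of Section 2 hold.*

**Corollary 1.** *If $\beta\ge r/4$ or $\kappa\ge4$, and $M$ is sufficiently large, then*

$$\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E|\tilde\tau-\tau|=N^{-\min(1/2,\rho_1,\rho_2,\rho_3)+o(1)} .$$

Indeed, $\beta\ge r/4$ gives $\rho_4\ge\rho_3$. If $\beta<r/4$ and $\kappa\ge4$, then $\rho_4\ge4\beta/(4\beta+r)\ge2\beta/r\ge\rho_1$.

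To compare with Ai, Huang and Zhang (2022), note that their eigenvalue and growth conditions force the sieve dimension to be $o(N^{1/5})$, while the approximation error must be $o(N^{-1/2})$. Over Hölder balls this requires smoothness above $5r/2$. They also assume $\mathbb E[Y^2/\delta^D(X)^4]<\infty$, which corresponds to $\kappa=4$ when $\mathbb E[Y^2|X]$ is bounded above and away from zero.

With $\alpha=\beta=s$, our condition is

$$\kappa>2\qquad\text{and}\qquad s>\frac{r}{2\min(2,\kappa-2)} .$$

At $\kappa=4$ it reads $s>r/4$. At $s>5r/2$ it permits $\kappa=2.2$. We do add two conditions that they do not state: a bound on $\mathbb E[Y^2|X]$ and some positive smoothness of $p_0^D$.

## 4 Variance Estimation

Let $\hat V$ be the average of $(\hat\varphi-\hat\tau)^2$ over the unreserved observations.

**Theorem 3.** *If $\rho>1/2$, then $\hat V\xrightarrow{p}V_{eff}$ under every law in $\mathcal P$.*

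Wald intervals therefore have correct asymptotic coverage whenever $\rho>1/2$ and $V_{eff}>0$.

## 5 Concluding Remarks

For $\alpha\le\beta$, Theorems 1 and 2 determine when uniformly efficient estimation is possible, apart from the boundary $\rho=1/2$. Below that boundary, the exponent remains open when $\rho_4<\rho$, which requires both $\beta<r/4$ and $\kappa<4$.

Sharpness refers to the class with an unrestricted covariate distribution. The lower bounds use covariate densities that vanish on parts of the cube, and a density bounded away from zero might permit weaker conditions. Finally, the estimator is designed to establish attainability. It splits the data many times, and we make no claim about its performance in moderate samples.

## References

Ai, C., L. Huang and Z. Zhang (2022). A simple and efficient estimation of average treatment effects in models with unmeasured confounders. *Statistica Sinica* 32, 1007–1026.

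Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Statist.* 13, 225–235.

Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Chen, S., P. Zhang and Y. Cui (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Chernozhukov, V. and C. Shi (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Dunagan, J. and S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68, 335–373.

Han, S., S. Lane and S. Sokullu (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.

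Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Levis, A. W., E. H. Kennedy and L. Keele (2024). Nonparametric identification and efficient estimation of causal effects with instrumental variables. arXiv:2402.09332.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89, 2663–2686.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

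Słoczyński, T. (2020). When should we (not) interpret linear IV estimands as LATE? arXiv:2011.06695.

Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Statist. Soc. B* 80, 531–550.

Zhang, Y., L. Liu and Z. Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

## A Appendix

### A.1 Conventions

Constants $C$ and all $o(\cdot)$ terms depend only on $(r,\alpha,\beta,\kappa,M)$, and $N$ is large. We write $a\lesssim b$ for $a\le C\ell^Cb$, and put $\omega_s(h)=h^s+N^{-2}$. The assumptions imply that $c\in\mathcal H^\beta(C)$, that $\mu^D,\mu^Y\in\mathcal H^\alpha(C)$, and that $\mathbb E|c|^{-\kappa}\le C$. In particular, $P(|c|<t)\le Ct^\kappa$. Also, $|c|\le1/4$ almost surely.

We analyze the procedure with an unlimited reserve, so that the samples are independent Poisson processes. Their total size is Poisson with mean $O(N/\ell^2)$. The actual reserve therefore runs out with probability at most $N^{-2}$.

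The *pilot* consists of all data used in the two rules and in the medians. We call it good if:

- every set accepted by a mass rule has probability at least $\nu$, and every set rejected by it has probability at most $4\nu$;
- every median is within two standard deviations of the mean of one copy, conditionally on the past.

There are at most $e^{C\ell^2}$ such statements. By the Poisson Chernoff bound, or by the Chebyshev and Hoeffding inequalities, each fails with conditional probability at most $e^{-\ell^3/8}$. The pilot is thus good with probability at least $1-N^{-2}$. Since $|\hat\tau|\le\ell$, both exceptional events are negligible. In Sections A.2–A.5, expectations are conditional on a good pilot, or on the part of it already constructed.

A random function $F$ is *local at side $h$* on $E$ if, for $x\in E$, $F(x)$ depends only on fresh observations in the cell of side $h$ containing $x$. Disjoint cells contain independent data. For nonrandom $g$, the Cauchy–Schwarz inequality then gives

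$$\mathrm{Var}\int_EgF\,dP\le\sum_{Q\text{ of side }h}\int_{E\cap Q}g^2dP\int_{E\cap Q}\mathrm{Var}\,F\,dP .\tag{A.1}$$

### A.2 Trimming and regression

**Lemma 1.** *Apply trimming, with any rule, inside a cell of side $h$.*

(a) *We have $|u|_\infty\le1$ on the survivors and $|u-\mathbf e_i|_1\le1/4$ on $T_i$, where $\mathbf e_i$ is the $i$th unit vector.*

(b) *The non-survivors in $E_0$ are covered by at most $C\ell^2$ disjoint rejected pieces and a set of probability at most $1/N$.*

(c) *Suppose there are survivors, and let $m\in\mathcal H^s(C)$ with $s\in\{\alpha,\beta\}$. Then some $\vartheta^*$ with $|\vartheta^*|\le e^{C\ell^2}$ satisfies $|m-u^\top\vartheta^*|\le C\omega_s(h)$ on the cell.*

*Proof.* Cramer's rule and the maximality of $|\det\Gamma_j|$ give $|u_{j+1}|_\infty\le1$ on $E_{j+1}$. At the stopping step, the entries of $\Gamma_j^{-1}$ are bounded by $2(J-1)!$. The choice of box size now gives (a).

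After $j$ steps without stopping, $\Phi$ is confined on $E_j$ to $\Gamma_0\cdots\Gamma_{j-1}[-1,1]^J$. This set has volume at most $2^{J-j}$, and the density of $\Phi$ is at most $(2\epsilon_N)^{-J}$. At $j=4J\ell^2$ we obtain $P(E_j)\le1/N$, which proves (b).

Taylor's theorem gives a bounded vector $\gamma$ with $|m-\gamma^\top\Phi|\le C\{(h+\epsilon_N)^s+\epsilon_N\}$ on the cell. Take $\vartheta^*=(\Gamma_0\cdots\Gamma_j)^\top\gamma$ to obtain (c). ∎

For $F\in\{D,Y\}$, put $\xi^F_\nu=(\hat\pi_\nu-\pi)(\hat\mu_\nu^F-\mu^F)$, with the two factors computed from independent samples. Let $\bar\xi^F_\nu=\mathbb E\xi^F_\nu$. Given the first two samples of a batch, $A$ and $B$ have conditional means $c+\xi^D_{\nu_0}$ and $c\delta+\xi^Y_{\nu_0}$.

**Lemma 2.** *Let $Q$ be a cell of side $h$.*

(a) *$P(Q\setminus S(h,\nu))\lesssim\nu$ and $P(Q\cap\{R_\nu\ge h\})\lesssim\nu$.*

(b) *Let $(m,s)$ be one of $(\pi,\beta)$, $(\mu^D,\alpha)$, $(\mu^Y,\alpha)$, $(c,\beta)$. On $S(h,\nu)$, the estimate $\hat m_{h,\nu}$ is local at side $h$ and has bias at most $C\omega_s(h)$. It and its coefficients have variance $\lesssim1/(N\nu)$. The estimates of $\pi$ and $\mu^D$ are bounded by $C$, and that of $\mu^Y$ has second moment at most $C$.*

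(c) *$|\bar\xi_\nu^F|\le C\omega_\alpha(R_\nu)\omega_\beta(R_\nu)$. For nonrandom $g$ and $W\in\{A,B\}$, we have $\mathrm{Var}\,\mathbb P_n[gW]\lesssim N^{-1}\int g^2dP$.*

(d) *$\int_{Q\cap S(h,\nu_0)}\mathrm{Var}\,\psi_h\,dP\lesssim1/N$.*

*Proof.* (a) Sum the bounds from Lemma 1(b) over thresholds up to $\nu$. For the second claim, apply the first to the children of $Q$. If $h=h_0$, use $P(Q)\le1/N$ instead.

(b) First take $W\in\{Z,D,Y\}$. Each anchor has probability at least $\nu$, so some anchor is empty with probability at most $Je^{-n\nu}$. Otherwise Lemma 1(a) gives $\|\hat\Sigma^{-1}\|_\infty\le4/3$. The estimate is then a weighted sum of responses, with weights that depend only on covariates. These weights have bounded absolute sum and reproduce linear functions of $u$. Lemma 1(c) gives the bias bound, and the boundedness claims follow from the bound on the weights.

Let $\Sigma$ and $b$ be the population versions of $\hat\Sigma$ and $\bar W$. When no anchor is empty,

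$$\hat\Sigma^{-1}\bar W-\Sigma^{-1}b=\hat\Sigma^{-1}\{\bar W-b+(\Sigma-\hat\Sigma)\Sigma^{-1}b\}.\tag{A.2}$$

An anchor count $n_i$ satisfies $\mathbb E[n_i^{-1};n_i\ge1]\le2/(n\nu)$. This proves the variance bound.

(c) The first claim follows from (b) and independence. Next, $\mathbb E(\xi_{\nu_0}^F)^2\le C$. Apply (A.1) and (a) on each of the $O(\ell^2)$ level sets of $R_{\nu_0}$ to get

$$\mathrm{Var}\int g\,\xi_{\nu_0}^F\,dP\lesssim N^{-1}\int g^2dP.\tag{A.3}$$

Given the first two samples, the variance of $\mathbb P_n[gW]$ has expectation at most $Cn^{-1}\int g^2dP$. Adding the two variance components proves (c).

We return to (b) with $W=A$, which is bounded. The anchors lie in $\{R_{\nu_0}\le h\}$. This gives locality, and shows that $\bar\xi_{\nu_0}^D$ adds at most $C\omega_\beta(h)$ to the bias. In (A.2), the extra variance of an anchor average is bounded by (A.3) with $g=1_{T_i}/P(T_i)$.

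(d) The set $Q\cap S(h,\nu)\setminus S(h,2\nu)$ has probability $\lesssim\nu$, and $\mathrm{Var}\,\psi_h\lesssim1/(N\nu)$ there. Sum over $\nu$. ∎

### A.3 Properties of $\hat\delta$

In the notation of Section 3.2, put

$$I_T=\int_{T'}c^2dP,\qquad p=P(T'),\qquad\Lambda=I_T+t^2p+\zeta,\qquad\bar\psi=\mathbb E\psi_h .$$

On $T'$, Lemma 2 gives

$$|\bar\psi-c|\le Ct/\ell,\qquad |\bar\xi_{\nu_0}^D|+|\bar\xi_{\nu_0}^Y|\le C\omega_\alpha(H)\,t/\ell .\tag{A.4}$$

Consequently,

$$\int_{T'}\big|\bar\psi(c+\bar\xi^D_{\nu_0})-c^2\big|\,dP\le C\Lambda/\ell .\tag{A.5}$$

**Lemma 3.** (a) *For nonrandom $|g|\le C$ and $W\in\{A,B\}$, we have $\mathrm{Var}\,\mathbb P_n[1_{T'}g\psi_hW]\lesssim\Lambda^2/k$.*

(b) *If (3.2) holds, then $\Lambda\le CI_T$ and $\tilde G=(1+o(1))I_T$. If it fails, then $I_T\le t^2p/6+2\zeta$.*

*Proof.* Condition on $\psi_h$. By Lemma 2(c,d), the expected conditional variance is

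$$\lesssim N^{-1}\int_{T'}\mathbb E\psi_h^2\,dP\lesssim(I_T+t^2p)/N+K/N^2 .$$

By (A.1), Lemma 2(d) and (A.4), the variance of the conditional mean is $\lesssim(I_T+t^2p)/N$. Since $\Lambda\ge k\sqrt K/N$, (a) follows.

Also, $\mathrm{Var}(t^2\mathbb P_n[1_{T'}])=t^4p/n\lesssim\Lambda^2/k$. With (A.5), the median property gives $|\tilde G-I_T|+t^2|\tilde p-p|=o(\Lambda)$. Substitution in (3.2) proves (b). ∎

Define

$$a_t=\frac1{Nt^2},\qquad b_t=a_t\,t^{-r/(2\beta)} .$$

**Lemma 4.** (a) *The estimate $\hat\delta(x)$ is local at side $\min\{H(x),1\}$, and*

$$|\mathbb E\hat\delta(x)-\delta(x)|\le C\omega_\alpha(H(x)),\qquad\mathbb E\{\hat\delta(x)-\delta(x)\}^2\le CH(x)^{2\alpha}+C\ell^C/k .$$

(b) *There are a set $\Omega'$ and sets $\Omega_t\supset\{|c|<t\}$, increasing in the level $t$, with $P(\Omega')\lesssim N^{-\rho_4}$ and $P(\Omega_t)\lesssim t^\kappa$, such that every cell $Q$ of side $h$ satisfies*

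$$P\big(Q\cap\{H(\cdot)\ge h\}\setminus(\Omega_t\cup\Omega')\big)\lesssim k(a_t+h^{r/2}b_t).$$

*Proof.* (a) Locality holds because each $T_i'$ lies in $\{R_{\nu_0}\le h_i\}$ and $h_i\le H$. Take $\vartheta^*$ from Lemma 1(c) with $m=\delta$. By (3.3), the error $d_j=\vartheta^{(j)}-\vartheta^*$ satisfies

$$d_{j+1}=(\mathrm{Id}-\hat\Psi)d_j+\hat\varepsilon .$$

Here $(\hat\Psi,\hat\varepsilon)$ is independent of $d_j$, with rows

$$\hat\Psi_i=\tilde G_i^{-1}\mathbb P_n[1_{T_i'}\psi_{h_i}Au^\top],\qquad \hat\varepsilon_i=\tilde G_i^{-1}\mathbb P_n[1_{T_i'}\psi_{h_i}(B-Au^\top\vartheta^*)].$$

All entries have variance $\lesssim1/k$ by Lemma 3. By (A.5) and Lemmas 1(a) and 3(b), $\|\mathrm{Id}-\mathbb E\hat\Psi\|_\infty\le1/4+o(1)$. Hence $\mathbb E\|\mathrm{Id}-\hat\Psi\|_\infty^2\le1/4$. Writing $t_i$ for the level of $T_i$, (A.4) gives

$$|\mathbb E\hat\varepsilon_i|\le C\omega_\alpha(H)\,\tilde G_i^{-1}\int_{T_i'}(|c|+t_i)^2dP\le C\omega_\alpha(H).$$

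It follows that

$$|\mathbb Ed_{j+1}|_\infty\le\tfrac12|\mathbb Ed_j|_\infty+C\omega_\alpha(H),$$

$$(\mathbb E|d_{j+1}|_\infty^2)^{1/2}\le\tfrac12(\mathbb E|d_j|_\infty^2)^{1/2}+C\omega_\alpha(H)+C\ell^Ck^{-1/2}.$$

After $\ell^3$ steps, the initial error contributes at most $2^{-\ell^3}e^{C\ell^2}\le N^{-2}$.

(b) Ignore pieces of probability zero. Define the *type* of a rejected piece $T$ as the largest level $t$ with $P(T\cap\{|c|\ge t\})\ge P(T)/2$, or as zero if there is none. Let $\Omega_t$ be the union of $\{|c|<t\}$ and all rejected pieces of type less than $t$. Each such piece satisfies $P(T)\le2P(T\cap\{|c|<t\})$. Rejected pieces from cells of a given side are disjoint, so $P(\Omega_t)\lesssim t^\kappa$.

Let $T$ have type $t>0$ and lie in a cell of side $H$. Consider (3.2) at this level. If $P(T\setminus T')\le P(T)/4$, then $I_T\ge t^2P(T)/4$, and Lemma 3(b) gives $P(T)\le24\zeta/t^2$. Otherwise Lemma 2(a) gives $P(T)\lesssim K/N$. Since $K\lesssim1+H^rt^{-r/\beta}$, at least one of the following bounds holds:

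$$P(T)\lesssim k(a_t+H^{r/2}b_t),\qquad P(T)\lesssim H^rt^{-r/\beta}/N .\tag{A.6}$$

Let $\Omega'$ be the union of the pieces satisfying the second bound. For a given side and type, their total probability is $\lesssim\min(t^\kappa,t^{-r/\beta}/N)\le N^{-\rho_4}$.

A point of $Q$ with $H(x)\ge h>h_0$ does not survive in its child cell. Outside $\Omega_t\cup\Omega'$, only rejected pieces of type at least $t$ that satisfy the first bound in (A.6) remain. Since $a_t$ and $b_t$ decrease in $t$, Lemma 1(b) proves the claim. For $h=h_0$, use $P(Q)\le1/N$. ∎

### A.4 Properties of $\hat w$

Put $t_N=N^{-1/(\kappa+2)}$, so that $t_N^\kappa\le N^{-\rho_3}$.

**Lemma 5.** (a) *Everywhere, $\mathbb E(c\hat w)^2\le C$ and $\mathrm{Var}(c\hat w)\lesssim1/k$. At active points, $C|c|\ge\max\{t_N,\omega_\beta(L_1)\}$.*

(b) *There is a set $\Omega''$ with $P(\Omega'')\lesssim kt_N^\kappa$ that has the following property. If $x\notin\Omega''$ and $|c(x)|\ge t$ for a level $t$, then $\hat w(x)$ is local at side $\min\{L_t(x),1\}$, and*

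$$|1-c\,\mathbb E\hat w|\lesssim\min\{1,\omega_\beta(L_t)/t\}.$$

*Proof.* The sets $S(h,\nu)$ are nested in $\nu$, so $L_t$ is nonincreasing in $t$. The first condition in (3.4) therefore passes from any level to all larger ones. When it holds, Lemma 2(b) and the median property give $|\tilde c_t-c|=o(t)$. Thus, wherever $t(x)$ is defined,

$$t(x)/3\le|c(x)|<2t(x).$$

In particular, $P\{t(x)=t\}\le Ct^\kappa$. If this set is accepted, then $Ct^\kappa\ge\nu(t)\ge a_t$, and so $Ct\ge t_N$. On this set we also have $L_1^\beta\le L_t^\beta\le t$. Let $\Omega''$ be the union of the rejected sets. Its probability is at most $\sum_t\min\{Ct^\kappa,4\nu(t)\}\lesssim kt_N^\kappa$.

At an active point, write $t=t(x)$, $\hat c=\hat c_{\nu(t)}(x)$ and $\bar c=\mathbb E\hat c$. We have $|\bar c-c|\le C\omega_\beta(L_t)=o(t)$ and $\mathrm{Var}\,\hat c\lesssim t^2/k$. By (3.5), $d_j=\bar cw^{(j)}-1$ satisfies

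$$d_{j+1}=(1-\hat c/\tilde c_t)d_j+(\bar c-\hat c)/\tilde c_t .$$

Here $\hat c$ is independent of $d_j$, and $\mathbb E(1-\hat c/\tilde c_t)^2=o(1)$. Hence $|\mathbb Ed_{\ell^3}|\le2^{-\ell^3}$ and $\mathbb Ed_{\ell^3}^2\lesssim1/k$. This proves (a) and gives

$$|1-c\,\mathbb E\hat w|\le C\omega_\beta(L_{t(x)})/t(x).\tag{A.7}$$

Now let $t$ be as in (b). If $L_t^\beta\le t/\ell$, then $t(x)\ge t$. Otherwise $t(x)$ either exceeds $t$ or is undefined. When $t(x)\ge t$, the claim follows from (A.7) and monotonicity. When it is undefined, $\hat w=0$ and $1\le\ell L_t^\beta/t$. ∎

### A.5 Proof of Theorems 1 and 3

Since $|\tau|\le M$, truncation does not increase the error. It is also inactive with probability tending to one, by the bounds below. We therefore omit it.

Write $\xi^F=\xi^F_{\nu(1)}$. Given all training data, the conditional mean of $\hat\varphi$ at $x$ is $\delta+\Delta_1+\Delta_2$, where

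$$\Delta_1=(1-c\hat w)(\hat\delta-\delta)+\hat w(\bar\xi^Y-\hat\delta\bar\xi^D),$$

$$\Delta_2=\hat w\{\xi^Y-\bar\xi^Y-\hat\delta(\xi^D-\bar\xi^D)\}.$$

With $\mathbb P_{N_1}$ denoting the average over the unreserved observations,

$$\hat\tau-\tau=(\mathbb P_{N_1}-P)\hat\varphi+\int\Delta_1dP+\int\Delta_2dP .\tag{A.8}$$

Given the pilot, $\hat\delta$, $\hat w$, $\hat\pi$ and $(\hat\mu^D,\hat\mu^Y)$ are independent. Lemmas 2(c), 4(a) and 5(a) give $\mathbb E\Delta_1^2\le C$ everywhere.

**Step 1: A partition.** Let $t_*$ be the level in $(t_N/2,t_N]$, and put $\Omega^*=\Omega_{t_*}\cup\Omega'\cup\Omega''$. Then

$$\mathbb E\Big|\int_{\Omega^*}\Delta_1dP\Big|\le CP(\Omega^*)\le N^{-\min(\rho,\rho_4)+o(1)}.$$

Since $P(\Omega_1)=1$, the complement of $\Omega^*$ splits, up to a null set, into $O(\ell^5)$ parts

$$F=\{x\in\Omega_{2t}\setminus\Omega_t:\ L_t(x)=L,\ H(x)=H\}\setminus\Omega^*,\qquad t_*\le t\le1/2 .$$

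Fix one part, and put $h=\min\{1,\max(L,H)\}$ and $\bar t=\max(t,h^\beta)$. On $F$ we have $|c|\ge t$ and $L_1\le L$, and $\Delta_1$ is local at side $h$. Use Lemma 2(a) if $L\ge H$, and Lemma 4(b) otherwise. For every cell $Q$ of side $h$, this gives

$$P(F\cap Q)\lesssim k(a_t+h^{r/2}b_t),\qquad P(F)\lesssim t^\kappa .\tag{A.9}$$

**Step 2: The mean of $\Delta_1$.** Put $\lambda=\kappa-(\kappa+2)\rho$ and $\lambda'=\min(1,\lambda)$. The inequalities $\rho\le\rho_1,\rho_2,\rho_3$ say that

$$r\rho\le\alpha+\lambda'\beta,\qquad r\rho/(2\beta)\le\lambda .\tag{A.10}$$

Summing the first bound in (A.9) over cells gives $P(F)\lesssim ka_th^{-r}(\bar t/t)^{r/(2\beta)}$. Combine this with the second bound by a geometric mean with weights $\rho$ and $1-\rho$, noting that $\rho\le\rho_3<1$. We obtain

$$P(F)\lesssim kN^{-\rho}h^{-r\rho}t^\lambda(\bar t/t)^{r\rho/(2\beta)}\le kN^{-\rho}h^{-r\rho}\bar t^{\lambda}.\tag{A.11}$$

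By independence and Lemmas 2(c), 4(a) and 5, on $F$ we have

$$|\mathbb E\Delta_1|\lesssim\omega_\alpha(h)\min\{1,\omega_\beta(h)/t\}\lesssim h^\alpha(h^\beta/\bar t)^{\lambda'}+N^{-1}.$$

Therefore, by (A.10) and (A.11),

$$\Big|\mathbb E\int_F\Delta_1dP\Big|\lesssim kN^{-\rho}h^{\alpha+\lambda'\beta-r\rho}\,\bar t^{\lambda-\lambda'}+N^{-1}\lesssim kN^{-\rho}.$$

**Step 3: Variances.** If $a_t\ge h^{r/2}b_t$, then (A.9) gives $\sum_QP(F\cap Q)^2\lesssim ka_tP(F)$. Otherwise the sum is $\lesssim k^2\min(t^\kappa,b_t)^2\le k^2N^{-2\rho_3}$. By (A.1),

$$\mathrm{Var}\int_F\Delta_1dP\lesssim ka_tP(F)\sup_F\mathbb E\Delta_1^2+k^2N^{-2\rho}.\tag{A.12}$$

For $t\ge t_*$, we have $a_tP(F)\lesssim t^{\kappa-2}/N\le C(N^{-1}+N^{-2\rho})$.

Next consider $\Delta_2$, which has mean zero given $\hat w$ and $\hat\delta$. On $\{L_1=L\}$ with $L\le1$, each cell of side $L$ contributes probability $\lesssim k/N$. Lemma 2(b) and the formula for the variance of an independent product give $\mathrm{Var}\,\xi^F\lesssim k^{-1}(k^{-1}+L^{2\alpha})$ there. On $\{L_1=2\}$, $\Delta_2=0$. Applying (A.1) conditionally, we get

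$$\mathbb E\Big(\int\Delta_2dP\Big)^2\lesssim\frac1N\int(k^{-1}+L_1^{2\alpha})\,\mathbb E\hat w^2\,dP .\tag{A.13}$$

The first term of (A.8) has second moment at most $CN^{-1}(1+\int\mathbb E\hat w^2dP)$. Lemma 5(a) and Assumption 3 give

$$\frac1N\int\mathbb E\hat w^2dP\le\frac CN\int_{C|c|\ge t_N}c^{-2}dP\le\frac{C(1+t_N^{\kappa-2})}N\le C(N^{-1}+N^{-2\rho}).$$

Combining Steps 1–3 proves part 1 of Theorem 1.

**Step 4: Efficiency.** Suppose that $\rho>1/2$. Then $\kappa>2$, $\beta>r/4$ and $\rho_4>\rho_3$. The contributions in Steps 1 and 2 are therefore $o(N^{-1/2})$.

Call a part *regular* if $h\le N^{-1/(2r)}$ and $t\ge N^{-\beta/(4r)}$. Let $F_0$ be the union of the regular parts. By (A.9) and (A.11), $P(F_0^c)$ is at most a fixed negative power of $N$. By Hölder's inequality, so is $\int_{F_0^c}c^{-2}dP$.

On a regular part, Lemmas 4 and 5 give $\mathbb E(\hat\delta-\delta)^2\lesssim1/k$ and $\mathbb E(1-c\hat w)^2\lesssim1/k$. The second summand of $\Delta_1$ is polynomially small in mean square. Hence $\mathbb E\Delta_1^2\lesssim k^{-2}$, and (A.12) is $\lesssim1/(kN)$.

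On any other part, $a_tP(F)\lesssim P(F)^{1-2/\kappa}/N$, so (A.12) is again $\lesssim1/(kN)$. Splitting the integral over $F_0$ and $F_0^c$ gives the same bound for (A.13). Since $k$ exceeds every power of $\ell$,

$$\mathbb E\Big|\int(\Delta_1+\Delta_2)dP\Big|=o(N^{-1/2}).$$

Finally, define

$$\mathcal E(x)=\mathbb E\big[(1-c\hat w)^2+(\hat\delta-\delta)^2+(\hat\pi-\pi)^2+(\hat\mu^D-\mu^D)^2+(\hat\mu^Y-\mu^Y)^2\big].$$

This function is bounded by $C$ everywhere and is $o(1)$ on $F_0$. Replace the estimates in $\hat\varphi$ by their targets one at a time, starting with $\hat w$. Independence and the moment bounds give

$$\mathbb E(\hat\varphi-\tau-\varphi_{eff})^2\le C\int c^{-2}\mathcal E\,dP=o(1).\tag{A.14}$$

The first term of (A.8) is thus $\mathbb P_{N_1}\varphi_{eff}+o_p(N^{-1/2})$. The difference between $\mathbb P_{N_1}\varphi_{eff}$ and the full-sample average has variance $V_{eff}(N_1^{-1}-N^{-1})=o(N^{-1})$, because $V_{eff}\le C$. This proves part 2.

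For Theorem 3, the triangle inequality gives

$$\big|\hat V^{1/2}-(\mathbb P_{N_1}\varphi_{eff}^2)^{1/2}\big|\le\{\mathbb P_{N_1}(\hat\varphi-\tau-\varphi_{eff})^2\}^{1/2}+|\hat\tau-\tau| .$$

The right side is $o_p(1)$ by (A.14) and Theorem 1. The law of large numbers completes the proof. ∎

### A.6 Proof of Theorem 2

**Lemma 6.** *Suppose an observation falls in each of $K$ disjoint sites with probability $v/K$, and has a fixed law outside them. Its conditional law at a site is $(1+\theta)\,dq_0$, where the functions $\theta$ are drawn independently across sites from a prior $\Pi_+$ or $\Pi_-$. Assume that $|\theta|\le\sigma\le1/2$, that $\mathbb E_\pm\theta=0$, and that $\mathbb E_+\theta^{\otimes j}=\mathbb E_-\theta^{\otimes j}$ for $j\le p$. If $y=Nv\sigma^2/K\le1$, then the squared Hellinger distance between the two mixture laws of $N$ observations is at most $CKy^{p+1}$.*

*Proof.* Condition on the site labels, whose law is the same under both priors. At a site with $m$ observations, the mixture densities relative to $q_0^m$ are $f_\pm=\mathbb E_\pm\prod_{i\le m}\{1+\theta(o_i)\}$. Expand the product. Terms indexed by different subsets are orthogonal because $\int\theta\,dq_0=0$. Hence

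$$\|f_+-f_-\|_2^2\le4\sum_{j>p}\binom mj\sigma^{2j}.$$

Jensen's inequality and $\log(1+\theta)\ge\theta-\theta^2$ give $f_\pm\ge e^{-m\sigma^2}$. The site's squared Hellinger distance is thus at most $z^m\sum_{j>p}\binom mj\sigma^{2j}$, where $z=e^{\sigma^2}$. Since $m$ is binomial with mean $Nv/K$,

$$\mathbb E\Big[z^m\binom mj\Big]\sigma^{2j}\le\frac{(zy)^j}{j!}e^{(z-1)Nv/K}\le e^2\frac{(2y)^j}{j!}.$$

Sum over $j>p$, and use subadditivity of the squared Hellinger distance over sites. ∎

Put $\tilde D=2D-1$ and $\tilde Y=2Y-1$. We use laws with conditional mass function

$$\Pr(Z,D,Y\,|\,X)=\tfrac18\{1+2\delta^DZ(\tilde D+\delta\tilde Y)\},\qquad|\delta^D|,|\delta|\le1/4 .\tag{A.15}$$

They have $\pi=p_0^D=p_0^Y=1/2$, first stage $\delta^D$ and Wald ratio $\delta$.

These laws arise from the causal model of Section 2. Let $U$ be a fair sign independent of $(X,Z)$, and generate $D$ and the potential outcomes independently given $(Z,X,U)$, with

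$$\mathbb E[\tilde D|Z,X,U]=2\delta^DZ+U/2,\qquad\mathbb E[2Y(d)-1|Z,X,U]=\delta\,(2d-1-2U).$$

Given $(Z,X)$, the means of $\tilde D$, $\tilde Y$ and $\tilde D\tilde Y$ are then $2\delta^DZ$, $2\delta^D\delta Z$ and $0$. This is (A.15).

Take $\delta^D=1/16$ and $\delta=\pm c_0N^{-1/2}$, with $c_0$ small. The two-point argument gives the lower bound $N^{-1/2}$. It remains to treat each $\rho_j$ that is less than $1/2$.

Place $2K\asymp h^{-r}$ cubes of side $h$ in $\{x_1\le1/3\}$, at mutual sup-norm distances at least $h$. A site consists of one or two cubes, on each of which $X$ is conditionally uniform. The remaining probability $1-v$ is uniform on $\{x_1\ge2/3\}$, where $\delta^D=1/16$ and $\delta=0$.

In each construction below, $\delta^D$ and $\delta$ are constant on every cube. They differ from fixed smooth functions by $O(h^\beta)$ and $O(h^\alpha)$ respectively. Disjoint smooth bumps therefore extend them to members of $\mathcal H^\beta(M)$ and $\mathcal H^\alpha(M)$. In each case $\mathbb E|\delta^D|^{-\kappa}\le1+32^\kappa$, so the laws belong to $\mathcal P$.

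Choose an integer $p>1/\eta$. Let $\chi$ be the Legendre polynomial of degree $p+1$ on $[1,2]$, scaled so that $|\chi|\le1$. It is orthogonal to all polynomials of degree at most $p$. Moreover,

$$\gamma_0=\int_1^2\chi(s)s^{-1}ds\ne0 .$$

This follows from Rodrigues' formula and integration by parts, since every derivative of $1/s$ has constant sign.

At each site, draw $s$ uniformly from $[1,2]$. Draw a sign $\iota_2$ with $\mathbb E_\pm[\iota_2|s]=\pm\chi(s)$, and an independent fair sign $\iota_1$. Every moment $\mathbb E[s^i\iota_1^j\iota_2^l]$ with $i\le p$ is the same under both priors.

**The exponent $\rho_1$.** Take $v=1$ and $h=N^{-(1+\eta)/r}$. Each site has two cubes, with conditional probabilities $s/3$ and $1-s/3$. On the second cube, put $\delta^D=1/16$ and $\delta=0$. On the first, put

$$\delta^D=\frac{s+h^\beta\iota_1}{16s},\qquad\delta=\frac{h^\alpha\iota_1\iota_2}{s+h^\beta\iota_1}.$$

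By (A.15), the site law is affine in $(s,\iota_1,\iota_1\iota_2)$. Lemma 6 applies with $q_0$ the common mean law, $\sigma=1/2$ and $y\asymp N^{-\eta}$. Thus $Ky^{p+1}\le CN^{1-\eta p}\to0$.

Averaging over $\iota_1$ gives

$$\mathbb E_\pm\tau=\mp\frac{h^{\alpha+\beta}}3\int_1^2\frac{s\chi(s)}{s^2-h^{2\beta}}ds=\mp\frac{h^{\alpha+\beta}}3\{\gamma_0+o(1)\}.$$

The prior standard deviation of $\tau$ is $O(h^{\alpha+r/2})$. This is $o(h^{\alpha+\beta})$, because $\rho_1<1/2$ implies $\beta<r/2$. The separation has order $N^{-(1+\eta)\rho_1}$.

**The exponent $\rho_2$.** Take one cube per site, $v=h^{\kappa\beta}$ and $h=N^{-(1+\eta)/\{(\kappa+2)\beta+r\}}$. Put

$$\delta^D=h^\beta s,\qquad\delta=h^\alpha\iota_2/s .$$

The site law is affine in $(s,\iota_2)$, and we may take $\sigma=Ch^\beta$. Again $y\asymp N^{-\eta}$ and $Ky^{p+1}\to0$. The prior means of $\tau$ are $\pm\gamma_0vh^\alpha$, and its prior standard deviation is at most $vh^\alpha/\sqrt K$. The separation has order $N^{-(1+\eta)\rho_2}$.

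**The exponent $\rho_3$.** Take one cube per site, $v=h^{\kappa\beta}$ and $h=c_0N^{-1/\{(\kappa+2)\beta+r/2\}}$. Put

$$\delta^D=h^\beta\iota_1,\qquad\delta=\pm1/4\quad\text{under }\Pi_\pm .$$

The mean site law is uniform under both priors. Lemma 6 therefore applies with $p=1$ and $\sigma=Ch^\beta$. Its bound has order $N^2h^{2(\kappa+2)\beta+r}$, which can be made arbitrarily small through $c_0$. Here $\tau=\pm v/4$, so the separation has order $N^{-\rho_3}$.

In each construction, the two mixtures have total variation distance at most $1/4$ for large $N$. The prior values of $\tau$ concentrate around two points whose distance is of larger order than $N^{-\rho_j-\eta}$. Given any estimator, test between the priors by choosing the nearer point. The two error probabilities sum to at least $3/4$. Hence, under one of the priors, the estimator errs by at least $N^{-\rho_j-\eta}$ with probability at least $3/8-o(1)$. This proves the theorem. ∎
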